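# Exact conditions on the window widths for asymptotic normality of local polynomial regression in data streams

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the recursive local polynomial regression estimator for data that arrive in windows of deterministic widths $N_1,N_2,\dots$. Amiri and Thiam (2018) stated its asymptotic normality at a point for eventually constant widths, under exponentially decaying weak dependence involving one observation per window. We determine exactly which widths are admissible. Let $\ell_n=N_1+\dots+N_n$. We assume $N_n/\ell_n\to0$, polynomial bandwidths, a compactly supported Lipschitz kernel, and local regularity, second-moment and pair conditions. Normality with the variance of independent sampling then holds for every such stream if and only if two conditions are met. The first bounds the number of pairs of observations at logarithmic lag. The second is $\sum_{t\le n}N_t\log N_t=o(\ell_n\log\ell_n)$. Thus widths $n^{o(1)}$ are admissible, while for every $\vartheta>0$ widths $n^{\vartheta}$ can produce a non-Gaussian subsequential limit. If the dependence condition covers two observations per window, the first condition alone is necessary and sufficient. Our results include the rate-optimal bandwidth and, for subpolynomial widths, sufficiently fast polynomial decay of the dependence.

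## 1 Introduction

Many data sources deliver their measurements in groups. A sensor network reports once per polling cycle, and an exchange publishes the transactions of the last second together. Each group, called a window, must be summarized on arrival because it will not be kept. Its size, or width, grows with the network and may vary sharply with the traffic. Observations in the same window can be related in ways that are hard to model. It is therefore useful to know how wide the windows may be before the usual normal approximation for a streaming estimator fails.

We study this question for the estimation of a regression function of $d$ variables, and of its derivatives, by local polynomials of degree $p$ (Fan and Gijbels 1996). For observations arriving singly, the theory is well developed. Masry (1996) treated the non-recursive estimator for mixing time series, and Vilar and Vilar (2000) a recursive version. Recursive kernel estimators were studied by Roussas and Tran (1992) and Huang et al. (2014). Ango Nze et al. (2002) and Bardet et al. (2008) proved limit theorems for kernel estimators under the weak dependence of Doukhan and Louhichi (1999). Groups of growing size appear in the work of Zhang and Wang (2016) and Yang and Yao (2023) on functional data, and of Shimizu (2025) on cluster sampling. There the groups are mutually independent, and their sizes enter the variance through the number of within-group pairs.

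Amiri and Thiam (2018) introduced the recursive estimator for dependent multivariate windows. Their main result, Theorem 3.3, gives asymptotic normality under a covariance inequality for functions of at most one observation per window. It requires eventually constant widths, exponential decay, more than two moments, and bandwidths of order $n^{-\nu}$ with $\nu<2/(5d+12p+8)$. This range excludes the rate-optimal exponent $1/(d+2p+2)$. Also, their blocking argument applies the covariance inequality to complete windows, which the definition does not provide when the widths exceed one.

In this paper we keep their dependence condition as stated, and replace the assumption on the widths by a necessary and sufficient one. We need only that no window dominates, that $\nu<1/\max(d,2p)$, and the kernel, local regularity, second-moment and pair assumptions of Sect. 3.1. Here "necessary" means that some stream in the class violates the limit theorem when the condition fails.

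The answer has two parts. A pair-counting condition controls the variance. A separate entropy condition controls the shape of the limit, and it excludes widths that grow like any positive power of $n$. The entropy condition disappears if the covariance inequality covers two observations per window. To our knowledge, neither characterization was known.

The proofs draw on several earlier ideas. For a single sequence we use the dependent Lindeberg argument of Bardet et al. (2008). To pass to complete windows we select observations at random and run backwards the conditional central limit argument of two-phase sampling (Chen and Rao 2007). This determines a characteristic function only near the origin, and we recover the law by a moment argument; see Bobkov (2016) for related stability results. The proof for two observations per window is a coefficientwise form of the product method of McLeish (1974). Failures of the central limit theorem under partial independence go back to Janson (1988); see also Bradley and Pruss (2009). Our counterexample uses a different construction.

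## 2 Local polynomial fitting over windows

### 2.1 Description of the stream

At time $t$ we receive the window
$$\mathbf W_t=\{W_{t1},\dots,W_{tN_t}\},\qquad W_{tj}=(X_{tj},Y_{tj})\in\mathbb R^d\times\mathbb R .$$
The widths $N_t\ge1$ are deterministic, and $\ell_n=\sum_{t\le n}N_t$ is the sample size at time $n$. Every observation has the law of a pair $(X,Y)$. No further stationarity is assumed. We write $f$ for the density of $X$, and
$$r(y)=\mathbb E(Y\mid X=y),\qquad \varepsilon=Y-r(X),\qquad \sigma^2(y)=\mathbb E(\varepsilon^2\mid X=y).$$
The point $x\in\mathbb R^d$ and the degree $p\ge0$ are fixed.

### 2.2 The recursive estimator

Let $\mathbf p(y)=(y^{\mathbf k})_{|\mathbf k|\le p}$ be the vector of monomials, with first entry $1$. Given a kernel $K$ and bandwidths $h_t>0$, put $K_t(y)=h_t^{-d}K((y-x)/h_t)$ and
$$S_n=\frac1{\ell_n}\sum_{t\le n}\sum_{j\le N_t}K_t(X_{tj})\,\mathbf p(X_{tj}-x)\mathbf p(X_{tj}-x)^{\mathsf T},\qquad
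T_n=\frac1{\ell_n}\sum_{t\le n}\sum_{j\le N_t}K_t(X_{tj})\,\mathbf p(X_{tj}-x)Y_{tj}.$$
Both can be updated from the newest window alone. The estimator $\widehat\beta_n=S_n^{-1}T_n$ targets the Taylor coefficients $\beta_{\mathbf k}=\partial^{\mathbf k}r(x)/\mathbf k!$, $|\mathbf k|\le p$.

Let $T_n^*$ be $T_n$ with $Y_{tj}$ replaced by $\varepsilon_{tj}=Y_{tj}-r(X_{tj})$, and let $H_n=\operatorname{diag}(h_n^{|\mathbf k|})_{|\mathbf k|\le p}$. The stochastic error of $\widehat\beta_n$ is governed by
$$Z_n=\sqrt{\ell_nh_n^d}\,H_n^{-1}T_n^*=\frac1{\sqrt{\ell_nh_n^d}}\sum_{t\le n}\sum_{j\le N_t}h_n^dK_t(X_{tj})\,\mathbf p\Big(\frac{X_{tj}-x}{h_n}\Big)\varepsilon_{tj}. \tag{1}$$

## 3 Asymptotics as the number of windows grows

Let $q\in\{1,2,\dots,\infty\}$, and let $(\epsilon_k)_{k\ge1}$ be nonincreasing with limit $0$. We call the stream *weakly dependent of order $q$* if
$$|\operatorname{Cov}(g(W_I),g'(W_{I'}))|\le |I|\,|I'|\operatorname{Lip}(g)\operatorname{Lip}(g')\,\epsilon_k \tag{2}$$
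for all bounded functions $g,g'$ that are Lipschitz for the norm $\|\cdot\|_1$, and all finite sets $I,I'$ of observations such that:

- each set contains at most $q$ observations from any one window;
- every window met by $I'$ comes at least $k$ steps after every window met by $I$.

Order one is the condition of Amiri and Thiam (2018), and order $\infty$ allows complete windows. The coefficients are called *exponential* if $\epsilon_k=O(e^{-\rho k})$ for some $\rho>0$.

### 3.1 Assumptions and main results

The first three assumptions are in force throughout.

**(A1)** $N_n/\ell_n\to0$.

**(A2)** $K$ is Lipschitz, has compact support, and $\int K=1$.

**(A3)** $h_n\sim c_0\ell_n^{-\nu}$, where $c_0>0$ and $0<\nu<1/\max(d,2p)$.

A stream is called *regular* if it satisfies the next two assumptions.

**(A4)** $\mathbb EY^2<\infty$, and $f$ and $\sigma^2$ are continuous and positive at $x$. On some ball $\mathcal U$ centred at $x$, the function $r$ is Lipschitz and
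$$\lim_{b\to\infty}\sup_{y\in\mathcal U}\mathbb E(\varepsilon^2\mathbb 1_{\{|\varepsilon|>b\}}\mid X=y)=0 .$$

**(A5)** There is a constant $C$ such that, for all small $h$ and any two distinct observations $(X,Y)$, $(X',Y')$ of the stream,
$$\mathbb E\big[(1+|\varepsilon|)(1+|\varepsilon'|)\mathbb 1_{\{|X-x|\le h,\ |X'-x|\le h\}}\big]\le Ch^{2d}.$$

Amiri and Thiam assume that one or two regressors have bounded conditional densities given their responses. Together with the first part of (A4), this implies the uniform integrability in (A4) and the bound (A5).

Set $\mu_{\mathbf i}=\int u^{\mathbf i}K(u)\,du$ and $\gamma_{\mathbf i}=\int u^{\mathbf i}K^2(u)\,du$. For $|\mathbf i|,|\mathbf k|\le p$, define
$$B_{\mathbf i\mathbf k}=\frac{\mu_{\mathbf i+\mathbf k}}{1-\nu|\mathbf i+\mathbf k|},\qquad 
\widetilde V_{\mathbf i\mathbf k}=\frac{\gamma_{\mathbf i+\mathbf k}}{1+\nu d-\nu|\mathbf i+\mathbf k|},\qquad \Sigma=f(x)\sigma^2(x)\widetilde V .$$
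The limit theorem under study is
$$Z_n\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Sigma). \tag{3}$$

Let $\Gamma_n(m)=\sum_{s,t\le n,\ |s-t|\le m}N_sN_t$ count the ordered pairs of observations at lag at most $m$. The two conditions on the widths are
$$\mathcal G_n:=\frac{h_n^d\,\Gamma_n(\log\ell_n)}{\ell_n}\to0, \tag{W1}$$
$$\mathcal E_n:=\frac{\sum_{t\le n}N_t\log N_t}{\ell_n\log\ell_n}\to0. \tag{W2}$$
Condition (W2) says that the Shannon entropy of the proportions $(N_t/\ell_n)_{t\le n}$ is asymptotic to $\log\ell_n$.

**Theorem 3.1** *Assume (A1)–(A3).*

*(a) The convergence (3) holds for every regular stream of order one with exponential coefficients if and only if (W1) and (W2) both hold.*

*(b) Let $2\le q\le\infty$. The convergence (3) holds for every regular stream of order $q$ with exponential coefficients if and only if (W1) holds.*

If $N_n\to\kappa$, both conditions hold and $\ell_n\sim\kappa n$. Part (a) then gives the conclusion of Theorem 3.3 of Amiri and Thiam (2018), on a larger range of bandwidths and with two moments. The entropy condition remains exact under polynomial decay.

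**Theorem 3.2** *Assume (A1)–(A3). Let*
$$a>a_*:=1+\frac2d+\frac1{\nu d},$$
*and suppose that $N_n=O(\ell_n^{\vartheta})$ for some $0\le\vartheta<\nu d(1-a_*/a)$. Then (3) holds for every regular stream of order one with $\epsilon_k=O(k^{-a})$ if and only if (W2) holds.*

We do not claim that $a_*$ is optimal. The necessity statements in both theorems follow from the next result.

**Theorem 3.3** *Assume (A1)–(A3).*

*(a) If (W1) fails, then for every $\rho>0$ there is a regular stream of order $\infty$, with $\epsilon_k=O(e^{-\rho k})$, for which (3) fails.*

*(b) If (W2) fails, there is a regular stream with two properties. First, $(W_{t,j_t})_{t\ge1}$ is i.i.d. for every deterministic choice of $j_t\le N_t$, so the stream has order one with $\epsilon_k\equiv0$. Second, along a subsequence, the first coordinate of $Z_n$ converges to the non-Gaussian law with characteristic function*
$$\theta\mapsto e^{-\Sigma_{00}\theta^2/2}\big[1-c_*(\cosh(\rho_*\theta)-1)^L\big], \tag{4}$$
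*where $c_*,\rho_*>0$ and $L$ is a positive even integer.*

*In both streams $X$ is uniform on a cube, $Y=\pm1$ and $r\equiv0$. The conditional densities of one or two regressors given their responses are uniformly bounded.*

These streams depend on $x$, the widths and the bandwidths, and are not stationary in $t$. In case (b), the convergence of types theorem shows that no other deterministic centring and scaling gives a nondegenerate normal limit.

We now turn to the estimator. Note that $B$ is invertible whenever $K\ge0$.

**Corollary 3.1** *Consider a stream and widths covered by the "if" part of Theorem 3.1 or 3.2. Suppose that $B$ is invertible, that $r$ is of class $C^{p+1}$ near $x$, and that $\nu\ge1/(d+2p+2)$. Then*
$$\sqrt{\ell_nh_n^d}\,\big[H_n(\widehat\beta_n-\beta)-h_n^{p+1}B^{-1}\mathbf a\big]\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\frac{\sigma^2(x)}{f(x)}B^{-1}\widetilde VB^{-1}\Big). \tag{5}$$
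*Here $\mathbf a=0$ if $\nu>1/(d+2p+2)$, and otherwise*
$$\mathbf a_{\mathbf i}=\sum_{|\mathbf k|=p+1}\frac{\partial^{\mathbf k}r(x)}{\mathbf k!}\,\frac{\mu_{\mathbf i+\mathbf k}}{1-\nu|\mathbf i+\mathbf k|}.$$
*In each setting, the width conditions are also necessary for (5) to hold for all such streams.*

## 4 Applications

### 4.1 Confidence intervals

For $k=0,1,2$, consider the running averages $\widehat m_{n,k}=\ell_n^{-1}\sum_{t\le n}\sum_jK_t(X_{tj})Y_{tj}^k$. Put
$$\widehat f_n=\widehat m_{n,0},\qquad \widehat\sigma_n^2=\widehat m_{n,2}/\widehat f_n-(\widehat m_{n,1}/\widehat f_n)^2 .$$
Under the assumptions of Corollary 3.1, these estimate $f(x)$ and $\sigma^2(x)$ consistently (Sect. 5.5). If $\nu>1/(d+2p+2)$ and $z$ is the standard normal quantile of order $1-\alpha/2$, the interval
$$\widehat\beta_{n,\mathbf k}\pm z\bigg(\frac{\widehat\sigma_n^2\,(B^{-1}\widetilde VB^{-1})_{\mathbf k\mathbf k}}{\widehat f_n\,\ell_nh_n^{d+2|\mathbf k|}}\bigg)^{1/2}$$
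therefore covers $\beta_{\mathbf k}$ with probability tending to $1-\alpha$. No dependence parameter has to be estimated.

### 4.2 Three patterns of widths

We consider regular streams with exponential coefficients.

*Slow growth.* If $N_n=n^{o(1)}$, then (W1) and (W2) hold. For example, $N_n=\lceil\exp\sqrt{\log n}\,\rceil$ is admissible at order one.

*Polynomial growth.* Let $N_n\asymp n^{\vartheta}(\log n)^{\lambda}$ with $\vartheta>0$. Then
$$\mathcal G_n\asymp N_nh_n^d\log n,\qquad \mathcal E_n\to\frac{\vartheta}{1+\vartheta}.$$
Order one never guarantees (3), however small $\vartheta$ is. Order two guarantees it exactly when $N_nh_n^d\log n\to0$.

*Bursts.* Let $N_t=\lceil t^{\vartheta}\rceil$ when $t$ is a power of two and $N_t=1$ otherwise, with $0<\vartheta<1$. Then (W2) holds, and $\mathcal G_n\asymp n^{-\nu d}(\log n+n^{2\vartheta-1})$. At every order, (3) is guaranteed exactly when $\vartheta<(1+\nu d)/2$.

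## 5 Proofs

The positive constants $C$ and $c$ do not depend on $n$ and may change between occurrences. We abbreviate $\ell=\ell_n$ and $h=h_n$, and put
$$\varsigma=(\ell h^d)^{1/2}\asymp\ell^{(1-\nu d)/2},\qquad \varrho=\frac{1+\nu d-2p\nu}{2}>0 .$$
We shrink $\mathcal U$ so that $f$ is bounded on it. The function $\chi_b(e)=\max(-b,\min(e,b))$ clips at level $b$.

### 5.1 Auxiliary results

We start with three elementary facts. By (A1), $\max_{t\le n}N_t/\ell\to0$. Hence (A3) and convergence of Riemann sums give, for $\alpha<1/\nu$ and $0\le\eta<1$,
$$\frac1\ell\sum_{t\le n,\ \ell_t>\eta\ell}N_t\Big(\frac{h_t}{h}\Big)^{\alpha}\to\int_\eta^1u^{-\nu\alpha}\,du . \tag{6}$$
Near $u=0$, the sum is dominated by a constant times the integral of $\max(1,u^{-\nu\alpha})$.

Next, cut $\{1,\dots,n\}$ into consecutive intervals containing $w_1,w_2,\dots$ observations. If windows at distance at most $m$ always lie in intervals whose indices differ by at most $k$, then
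$$\Gamma_n(m)\le(2k+1)\sum_iw_i^2 . \tag{7}$$
Intervals of length $\lfloor m\rfloor$ satisfy $\sum_iw_i^2\le\Gamma_n(m)$. Using them in (7) gives
$$\Gamma_n(Lm)\le7L\,\Gamma_n(m)\qquad(L,m\ge1). \tag{8}$$

Finally, let $\xi_t$ be finitely many centred variables bounded by $b_0\le1$, and let $w=\sum_t\mathbb E\xi_t^2$. Expanding each factor to third order shows that
$$\Big|\prod_t\mathbb Ee^{i\theta\xi_t}-e^{-\theta^2w/2}\Big|\le b_0w\qquad(|\theta|\le1). \tag{9}$$

With the convention $\epsilon_0=\infty$, define
$$\Delta_n=\frac{h^d}{\ell}\sum_{s,t\le n}N_sN_t\min\{1,\ \ell h^{-d-2}\epsilon_{|s-t|}\}.$$

**Lemma 5.1** *We have $\Delta_n\to0$ if the coefficients are exponential and (W1) holds. The same is true if $\epsilon_k=O(k^{-a})$ and $a,\vartheta$ are as in Theorem 3.2.*

*Proof* In the first case, choose $L\ge1$ such that $\ell h^{-d-2}\epsilon_k\le\ell^{-2}$ for $k>L\log\ell$ and large $n$. By (8), $\Delta_n\le7L\mathcal G_n+h^d/\ell$. In the second case,
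$$\Delta_n\le Ch^d\ell^{\vartheta}(\ell h^{-d-2})^{1/a}\le C\ell^{\vartheta-\nu d(1-a_*/a)}.\qquad\square$$

For fixed $0<\eta<1$, let $\mathcal T=\{t\le n:\ell_t>\eta\ell\}$. On this set $h_t\asymp h$. Call real functions $(\psi_t)_{t\in\mathcal T}$ *local* if they are bounded by $C$, are $(C/h)$-Lipschitz, and vanish outside $\{|y-x|\le Ch\}$. For $\mathcal A\subset\mathcal T$ and a $1$-Lipschitz function $\chi$ with $|\chi(0)|\le1$, put
$$R(\mathcal A,\chi)=\frac1\varsigma\sum_{t\in\mathcal A}\sum_{j\le N_t}\big[\psi_t(X_{tj})\chi(\varepsilon_{tj})-\mathbb E\psi_t(X)\chi(\varepsilon)\big].$$

**Lemma 5.2** *For a regular stream of order one with $\Delta_n\to0$, uniformly in $\mathcal A$ and $\chi$,*
$$\mathbb E|R(\mathcal A,\chi)|\le C\Big(\frac1\ell\sum_{t\in\mathcal A}N_t\Big)^{1/2}\sup_{y\in\mathcal U}\mathbb E\big(\chi(\varepsilon)^2\mid X=y\big)^{1/2}+o(1).$$

*Proof* Let $\bar\chi=\chi_\varsigma\circ\chi$. We have $|\chi-\bar\chi|\le\varsigma^{-1}\chi^2\mathbb 1_{\{|\chi|>\varsigma\}}$ and $|\chi(e)|\le1+|e|$. By (A4), replacing $\chi$ by $\bar\chi$ therefore costs $o(1)$ in $L^1$.

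The new summands $\varsigma^{-1}\psi_t(X_{tj})\bar\chi(\varepsilon_{tj})$ are $(C/h)$-Lipschitz functions of $W_{tj}$, because $r$ is Lipschitz on $\mathcal U$. By (A4) and (A5), the covariance of two distinct summands is at most $Ch^{2d}/\varsigma^2=Ch^d/\ell$ in absolute value. If their windows are $k\ge1$ steps apart, (2) also bounds it by $Ch^{-2}\epsilon_k$. These covariances thus sum to $O(\Delta_n)$. Each variance is at most $C\ell^{-1}\sup_{y\in\mathcal U}\mathbb E(\chi(\varepsilon)^2\mid X=y)$. The Cauchy–Schwarz inequality completes the proof. $\square$

Now fix a vector $\mathbf u$ and a level $b>0$. The functions
$$\psi_t(y)=h^dK_t(y)\,\mathbf u^{\mathsf T}\mathbf p((y-x)/h),\qquad t\in\mathcal T,$$
are local. Let $\mathcal A_n\subset\mathcal T$ satisfy
$$\sum_{t\in\mathcal T\setminus\mathcal A_n}N_t=o(\ell). \tag{10}$$
For $t\in\mathcal A_n$, let $\zeta_{tj}$ be the centred version of $\varsigma^{-1}\psi_t(X_{tj})\chi_b(\varepsilon_{tj})$. Summing over these observations, put
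$$R=\sum\zeta_{tj},\qquad Q=\sum\zeta_{tj}^2,\qquad v_n=\mathbb EQ .$$

**Lemma 5.3** *Consider a regular stream of order one with $\Delta_n\to0$.*

*(i) For any two distinct summands $\zeta,\zeta'$,*
$$|\zeta|\le\frac C\varsigma,\qquad \mathbb E\zeta^2\le\frac C\ell,\qquad \mathbb E|\zeta\zeta'|+\mathbb E|\zeta|\,\mathbb E|\zeta'|\le\frac{Ch^d}{\ell},\qquad \operatorname{Lip}(\zeta)\le\frac C{\varsigma h}. \tag{11}$$
*Moreover, $v_n\le C$, $\mathbb ER^2\le C$ and $\mathbb E|Q-v_n|\le C/\varsigma$.*

*(ii) Suppose that for every $\mathbf u,\eta,b$ there are sets satisfying (10) for which $R$ converges in law to $\mathcal N(0,v)$ along every subsequence on which $v_n\to v$. Then (3) holds.*

*Proof* (i) We have $|\zeta_{tj}|\le C\varsigma^{-1}(\mathbb 1_{\{|X_{tj}-x|\le Ch\}}+h^d)$, and (11) follows from (A4) and (A5). The covariance calculation of Lemma 5.2 gives $\mathbb ER^2=v_n+O(\Delta_n)$. The same calculation applies to the variables $\varsigma\zeta_{tj}^2$, which are bounded by $C|\zeta_{tj}|$ and are $(C/h)$-Lipschitz. It gives $\operatorname{Var}(\varsigma Q)\le C$.

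(ii) We first remove the early windows. For $i\ge0$, let $\mathcal D_i=\{t:2^{i-1}<\ell_t\le2^i\}$. Apply Lemma 5.2 at time $\max\mathcal D_i$, with $\eta=1/2$ and $\chi(e)=e$. For every $\mathcal A\subset\mathcal D_i$ and $|\mathbf k|\le p$, it yields
$$\mathbb E\Big|\sum_{t\in\mathcal A}\sum_jK_t(X_{tj})(X_{tj}-x)^{\mathbf k}\varepsilon_{tj}\Big|\le C\,2^{i(1+\nu d-2\nu|\mathbf k|)/2}.$$
The finitely many initial values of $i$ are covered by $\mathbb E|\varepsilon|<\infty$. In (1), these sums are multiplied by a factor of order $\ell^{-(1+\nu d-2\nu|\mathbf k|)/2}$. Summing over $i$, the windows outside $\mathcal T$ contribute at most $C\eta^{\varrho}$ to $Z_n$ in $L^1$, with $C$ independent of $\eta$.

The remaining part of $\mathbf u^{\mathsf T}Z_n$ is
$$R(\mathcal T,\mathrm{id})=R+R(\mathcal T,\mathrm{id}-\chi_b)+R(\mathcal T\setminus\mathcal A_n,\chi_b).$$
By Lemma 5.2, the last term tends to $0$ in $L^1$. The upper limit of the $L^1$ norm of the middle term tends to $0$ as $b\to\infty$. By (A4), (6) and (10),
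$$\lim_{\eta\to0}\limsup_{b\to\infty}\limsup_{n\to\infty}|v_n-\mathbf u^{\mathsf T}\Sigma\mathbf u|=0 .$$
The hypothesis implies $\mathbb Ee^{i\theta R}-e^{-\theta^2v_n/2}\to0$ for each $\theta$. Letting $n\to\infty$, then $b\to\infty$, then $\eta\to0$, we obtain (3) by the Cramér–Wold device. $\square$

### 5.2 Proof of sufficiency in Theorems 3.1(a) and 3.2

In both cases $\Delta_n\to0$, condition (W2) holds, and $\epsilon_k=O(k^{-a})$ for some $a>a_*$. Put
$$M=\lceil\ell^{\sqrt{\mathcal E_n}}\log\ell\rceil,\qquad \mathcal A_n=\{t\in\mathcal T:N_t\le M\}.$$
Then $M\to\infty$ and $M=\ell^{o(1)}$. By Markov's inequality, the windows wider than $M$ contain at most $\ell\sqrt{\mathcal E_n}$ observations, so (10) holds. We verify the hypothesis of Lemma 5.3(ii). In Steps 1 and 2, all bounds are uniform in $|\theta|\le1$.

*Step 1: one observation per window.* Choose any subset of $\mathcal A_n$ and one summand $\xi_t=\zeta_{t,j_t}$ from each of its windows. By telescoping,
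$$\Big|\mathbb Ee^{i\theta\sum_t\xi_t}-\prod_t\mathbb Ee^{i\theta\xi_t}\Big|\le\sum_t\Big|\mathbb E\Big[e^{i\theta\sum_{s<t}\xi_s}\big(e^{i\theta\xi_t}-\mathbb Ee^{i\theta\xi_t}\big)\Big]\Big| .$$
In the $t$-th term, delete the indices $t-m<s<t$ from the exponent. By (11), this costs at most
$$\sum_{t-m<s<t}\mathbb E\big[|\xi_s|(|\xi_t|+\mathbb E|\xi_t|)\big]\le Cmh^d/\ell .$$
Applying (2) to real and imaginary parts, we bound what remains by $C\ell(\varsigma h)^{-2}\epsilon_m$. There are at most $\ell$ terms, so the total is at most $C(mh^d+\ell h^{-d-2}m^{-a})$.

Take $m=\lceil(\ell h^{-2d-2})^{1/(a+1)}\rceil$. Since $a>a_*$, the total is $O(\ell^{-c})$. With (9), we get, uniformly over all selections,
$$\Big|\mathbb Ee^{i\theta\sum_t\xi_t}-e^{-\theta^2\sum_t\mathbb E\xi_t^2/2}\Big|\le C\ell^{-c}. \tag{12}$$

*Step 2: random selection.* Let $(J_t)_{t\in\mathcal A_n}$ be independent of one another and of the stream, with
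$$\mathbb P(J_t=j)=1/M\quad(1\le j\le N_t),\qquad \mathbb P(J_t=0)=1-N_t/M .$$
Set $\zeta_{t0}=0$ and $R^*=\sum_t\zeta_{t,J_t}$. We compute the characteristic function of $R^*$ in two ways.

First condition on $J$. Then (12) applies, with variance parameter $\sum_t\mathbb E(\zeta_{t,J_t}^2\mid J)$. This parameter is a sum of at most $\ell$ independent terms in $[0,C/\ell]$, with total mean $v_n/M$ and variance $O(1/\ell)$. Hence
$$\mathbb Ee^{i\theta R^*}=e^{-\theta^2v_n/(2M)}+O(\ell^{-c}). \tag{13}$$

Now condition on the stream. Then $R^*$ is a sum of independent terms bounded by $C/\varsigma$. Its conditional mean is $R/M$, and its conditional variance is
$$w=\frac QM-\frac1{M^2}\sum_t\Big(\sum_j\zeta_{tj}\Big)^2 .$$
By (11) and $N_t\le M$,
$$\mathbb E\Big|\sum_t\Big(\sum_j\zeta_{tj}\Big)^2-Q\Big|\le CMh^d .$$
Together with Lemma 5.3(i), this gives $\mathbb E|w-v_n(M^{-1}-M^{-2})|\le C\ell^{-c}$. Applying (9) conditionally to the centred terms, we obtain
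$$\mathbb Ee^{i\theta R^*}=e^{-\theta^2v_n(M^{-1}-M^{-2})/2}\,\mathbb Ee^{i\theta R/M}+O(\ell^{-c}). \tag{14}$$
The exponential factor in (14) is bounded away from zero. Comparing (13) and (14) gives
$$\sup_{|\theta|\le1/M}\big|\mathbb Ee^{i\theta R}-e^{-\theta^2v_n/2}\big|\le C\ell^{-c}. \tag{15}$$

*Step 3: recovering the law.* Let $\tau=M^{-2}$ and fix $k\ge1$. The function $\sin^k(\tau y)$ is a linear combination of the functions $e^{ij\tau y}$, $|j|\le k$, whose coefficients have moduli summing to one. Once $M\ge k$, all these frequencies lie in the range of (15). Thus, with $G$ standard normal,
$$\mathbb E\Big(\frac{\sin\tau R}{\tau}\Big)^k=\mathbb E\Big(\frac{\sin(\tau\sqrt{v_n}\,G)}{\tau}\Big)^k+O(M^{2k}\ell^{-c}).$$
The error tends to zero for every $k$, because $M=\ell^{o(1)}$.

Along a subsequence with $v_n\to v$, dominated convergence and the method of moments show that $\tau^{-1}\sin(\tau R)$ converges in law to $\mathcal N(0,v)$. Since $R$ is tight and $\tau\to0$, the difference $R-\tau^{-1}\sin(\tau R)$ tends to $0$ in probability. Lemma 5.3(ii) completes the proof. $\square$

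### 5.3 Proof of sufficiency in Theorem 3.1(b)

It suffices to treat $q=2$. Order two implies order one, and $\Delta_n\to0$ by Lemma 5.1.

Choose integers $\omega=\omega_n\to\infty$ with $\omega^2\mathcal G_n\to0$, and put $m=\omega\lceil\log\ell\rceil$. Then $\epsilon_m$ decreases faster than every power of $\ell$. Cut the time axis into segments of $m$ windows, and classify the segments by their index modulo $\omega$. Delete from $\mathcal T$ a class that contains at most $\ell/\omega$ observations.

The remaining set $\mathcal A_n$ satisfies (10). It consists of blocks $\mathcal B_i$, each spanning at most $\omega m$ windows, and separated from one another by at least $m$ steps. Put
$$U_i=\sum_{t\in\mathcal B_i}\sum_j\zeta_{tj},\qquad P_k=\sum_iU_i^k,$$
so that $P_1=R$. We work along a subsequence with $v_n\to v$.

Let $D$ be the sum of $|\zeta\zeta'|$ over all ordered pairs of distinct observations in the same block. By (8) and (11),
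$$\mathbb ED\le\frac{Ch^d\,\Gamma_n(\omega m)}{\ell}\le C\omega^2\mathcal G_n\to0 .$$
Since $|P_2-Q|\le D$, Lemma 5.3(i) gives $P_2\to v$ in $L^1$. The sum $y_i=\sum_{t\in\mathcal B_i}\sum_j|\zeta_{tj}|$ satisfies $y_i^2\le Cy_i/\varsigma+D$. Therefore $\max_i|U_i|\le C/\varsigma+\sqrt D\to0$ in probability. It follows that $P_k\to0$ in probability for every $k\ge3$.

Let $e_k$ be the $k$-th elementary symmetric polynomial in the $U_i$, for fixed $k\ge1$. Both $e_k$ and $e_k^2$ are sums of at most $\ell^{2k}$ monomials in the $\zeta_{tj}$. Each monomial has at most two factors from any block, and hence involves at most two observations from any window.

We can therefore apply (2) to split off one block at a time. The expectation of each monomial differs by at most $C_kh^{-2}\epsilon_m$ from its value for independent blocks. As $\mathbb EU_i=0$, we conclude that
$$\mathbb Ee_k=o(1),\qquad \mathbb Ee_k^2\le(\mathbb EP_2)^k+o(1). \tag{16}$$

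Newton's identities can be written as the formal series identity
$$\sum_{k\ge0}e_kz^k=\exp\Big(\sum_{k\ge1}(-1)^{k-1}P_kz^k/k\Big).$$
Let $R_\infty$ be any subsequential limit in law of the tight sequence $R$. Along that subsequence, $e_k$ converges in law to $\mathcal H_k(R_\infty)$, where
$$\sum_{k\ge0}\mathcal H_k(y)z^k=e^{yz-vz^2/2}.$$
By (16), $e_k$ is uniformly integrable. Thus $\mathcal H_k(R_\infty)$ is integrable and has mean zero for every $k\ge1$.

The polynomial $\mathcal H_k$ has degree $k$, so these equations determine all moments of $R_\infty$. They are also satisfied by $\mathcal N(0,v)$, which is determined by its moments. Hence $R_\infty\sim\mathcal N(0,v)$, and Lemma 5.3(ii) applies. $\square$

### 5.4 Proof of Theorem 3.3

Let $\mathcal O_t$ be a ball centred at $x$, with radius a fixed multiple of $h_t$, containing the support of $K_t$. Choose a cube that contains every $\mathcal O_t$ and has at least twice its volume. In both constructions, $X$ is uniform on this cube and $Y$ is an independent symmetric sign. Then $r\equiv0$, $\sigma^2\equiv1$ and (A4) holds.

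Write $f_0=f(x)$. The first coordinate of $Z_n$ is
$$Z_{n,0}=\varsigma^{-1}\sum_{t\le n}\sum_j\phi_{tj}Y_{tj},\qquad \phi_{tj}=h^dK_t(X_{tj}),$$
and
$$|\phi_{tj}|\le C,\qquad \mathbb E\phi_{tj}=f_0h^d,\qquad \mathbb E\phi_{tj}^2\le Ch^d,\qquad \varsigma^{-2}\sum_{t\le n}\sum_j\mathbb E\phi_{tj}^2\to\Sigma_{00}. \tag{17}$$

**Proof of (a).** Let $c_1=2\nu d/\rho$. Cut the time axis into consecutive blocks $\mathcal B_i$, giving a block that starts at $t_0$ the length $1+\lfloor c_1\log\ell_{t_0}\rfloor$. Take i.i.d. regressors and, independently, i.i.d. symmetric signs $\xi_i$ and $\xi'_{tj}$. For $t\in\mathcal B_i$, set
$$Y_{tj}=\xi_i\ \text{ if }X_{tj}\in\mathcal O_t,\qquad Y_{tj}=\xi'_{tj}\ \text{ otherwise}.$$
Each observation has the required law, and (A5) holds because the regressors are independent. Any two responses take each of their four possible values with probability at least $1/8$. The conditional densities in the statement are therefore bounded.

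To verify (2), note that $g(W_I)$ and $g'(W_{I'})$ are independent unless some block $\mathcal B_i$ meets both $I$ and $I'$. There is at most one such block. If it starts at $t_0$, then $k\le c_1\log\ell_{t_0}$. The two functions are conditionally independent given $\xi_i$.

Flipping $\xi_i$ changes only the responses in that block with $X_{tj}\in\mathcal O_t$. It therefore changes $\mathbb E(g\mid\xi_i)$ by at most $C|I|\operatorname{Lip}(g)\ell_{t_0}^{-\nu d}$, and similarly for $g'$. Since $\ell_{t_0}^{-2\nu d}\le e^{-\rho k}$, inequality (2) holds at order $\infty$ with $\epsilon_k=Ce^{-\rho k}$.

Let $w_i$ be the number of observations of $\mathcal B_i$ received by time $n$, and let $A_i$ be the sum of their weights $\phi_{tj}$. Then $Z_{n,0}=\varsigma^{-1}\sum_i\xi_iA_i$.

Merge the blocks that lie entirely in $\{t:\ell_t<\ell^{1/4}\}$ into one interval. Apart from the next block and the final one, all later blocks have length at least $(c_1/4)\log\ell$. By (7),
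$$\Gamma_n(\log\ell)\le C\Big(\ell^{1/2}+\sum_iw_i^2\Big).$$
As (W1) fails, there is a subsequence along which $\Lambda:=\sum_i(w_ih^d)^2\ge c\varsigma^2\to\infty$.

Write $\sum_iA_i^2=\sum\phi_{tj}^2+D$, where $D$ collects the products of distinct weights within blocks. By (17) and Chebyshev's inequality, $\varsigma^{-2}\sum\phi_{tj}^2\to\Sigma_{00}$ in probability. Also,
$$\mathbb ED=f_0^2(\Lambda-\ell h^{2d})\sim f_0^2\Lambda,\qquad 
\operatorname{Var}D\le C\sum_i\big[(w_ih^d)^2+(w_ih^d)^3\big]\le C(\Lambda+\Lambda^{3/2}).$$
Hence there is $v'>\Sigma_{00}$ such that $\Theta:=\varsigma^{-2}\sum_iA_i^2\ge v'$ with probability tending to one along the subsequence.

Given the regressors, $Z_{n,0}$ has second moment $\Theta$ and fourth moment at most $3\Theta^2$. Thus $Z'=Z_{n,0}\min\{1,(v'/\Theta)^{1/2}\}$ satisfies $\mathbb EZ'^2\to v'$ and $\mathbb EZ'^4\le3v'^2$. For every $b>0$,
$$\mathbb E\min(Z_{n,0}^2,b)\ge\mathbb E\min(Z'^2,b)\ge v'-3v'^2/b-o(1).$$
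For large $b$, the lower limit exceeds $\Sigma_{00}$. This contradicts (3). $\square$

**Proof of (b).** Since (W2) fails, there are $\delta>0$ and a subsequence on which $\mathcal E_n\ge3\delta$. Along it, the windows wider than $\ell^\delta$ contain at least $2\delta\ell$ observations. Consequently, the set
$$\mathcal A=\{t\le n:\ \ell_t>\delta\ell,\ N_t>\ell^{\delta}\}$$
satisfies
$$w:=\sum_{t\in\mathcal A}N_t\ge\delta\ell,\qquad |\mathcal A|\le w\ell^{-\delta}.$$
We first construct a law for the windows in $\mathcal A$, for a large $n$ in this subsequence.

*Step 1: two reference laws.* Let $\mathcal O$ be a ball centred at $x$, of radius $Ch$, containing $\mathcal O_t$ for all $t\in\mathcal A$. Put $\pi=\mathbb P(X\in\mathcal O)\asymp h^d$. Give an observation $W=(X,Y)$ the label
$$\lambda(W)=Y\mathbb 1_{\{X\in\mathcal O\}}\in\{-1,0,1\}.$$
A *transversal* $J=(j_t)_{t\in\mathcal A}$ selects one observation from each window. With $\varsigma_*^2=w\pi\asymp\varsigma^2$, define
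$$F=\frac1{\varsigma_*}\sum_{t\in\mathcal A}\sum_j\lambda(W_{tj}),\qquad F_J=\frac1{\varsigma_*}\sum_{t\in\mathcal A}\lambda(W_{t,j_t}).$$

Under $\mathsf P_0$, all observations are i.i.d. copies of $W$. Under $\mathsf P_1$, we first draw i.i.d. labels $\lambda_t$ distributed as $\lambda(W)$. Given these labels, we draw all observations independently, with $W_{tj}$ following the law of $W$ conditioned on $\lambda(W)=\lambda_t$.

Every transversal is an i.i.d. sample of $W$ under both laws. Under $\mathsf P_1$, all the $F_J$ equal the same variable $F'=\varsigma_*^{-1}\sum_t\lambda_t$.

*Step 2: a perturbation that no transversal detects.* Let $L$ be a positive even integer, to be fixed in Step 3. Write
$$(1-\cos y)^L=\sum_{|k|\le L}a_ke^{iky},\qquad a_k=a_{-k}\in\mathbb R .$$
Put $\varphi_k=\mathbb Ee^{ik\lambda(W)/\varsigma_*}=1-\pi(1-\cos(k/\varsigma_*))$, and define the real function
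$$G_n(y)=\sum_{|k|\le L}a_k\,\varphi_k^{-(w-|\mathcal A|)}e^{iky}.$$
Exactly $w-|\mathcal A|$ observations lie outside any transversal. Integrating them out gives, for every $J$,
$$\mathsf E_0\big[G_n(F)\mid (W_{t,j_t})_{t\in\mathcal A}\big]=(1-\cos F_J)^L. \tag{18}$$

Moreover, $\varphi_k^{-(w-|\mathcal A|)}\to e^{k^2/2}$. With $c_*=(4\sum_k|a_k|e^{k^2/2})^{-1}$, we thus have $|c_*G_n|\le1/2$ for large $n$. Define the nonnegative measure
$$d\mathsf P=\big(1-c_*G_n(F)\big)\,d\mathsf P_0+c_*(1-\cos F')^L\,d\mathsf P_1 . \tag{19}$$
For any bounded function $g$ of a transversal $J$, (18) yields
$$\int g\,d\mathsf P=\mathsf E_0\big[g\,\{1-c_*(1-\cos F_J)^L\}\big]+c_*\mathsf E_0\big[g\,(1-\cos F_J)^L\big]=\mathsf E_0\,g .$$
So $\mathsf P$ is a probability measure, and every transversal is exactly i.i.d. under it.

*Step 3: pair densities.* Under $\mathsf P_1$, the variable $F'$ has variance $|\mathcal A|/w\le\ell^{-\delta}$. Rosenthal's inequality states that independent centred variables satisfy
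$$\mathbb E\Big(\sum\xi_t\Big)^{2L}\le C_L\Big[\Big(\sum\mathbb E\xi_t^2\Big)^L+\sum\mathbb E\xi_t^{2L}\Big].$$
Since $1-\cos y\le y^2/2$, the second measure in (19) has total mass
$$m_n\le C\,\mathsf E_1F'^{2L}\le C(\ell^{-\delta L}+\varsigma^{2-2L}).$$
Fix $L$ so large that $m_n=o(\pi^2)$.

Each label has probability at least $\pi/2$. The second measure therefore adds at most $4m_n/\pi^2=o(1)$ to the density of any two observations with respect to the product law. The first measure contributes between $1/2$ and $3/2$. For large $n$, all these pair densities lie in $[1/2,2]$. This gives (A5) and the bounds on conditional densities.

*Step 4: the stream and its limit.* Choose times $n_1<n_2<\cdots$ in the subsequence, large enough for the preceding steps, such that
$$\ell_{n_{i-1}}\le\min\big\{\delta\ell_{n_i},\ (\ell_{n_i}h_{n_i}^d)^{1/2}/i\big\}.$$
The corresponding sets $\mathcal A$ are disjoint. Give their windows the laws (19), independently for different $i$. Make all other observations i.i.d. and independent of these. The resulting stream is regular, and every selection of one observation per window is i.i.d.

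At time $n=n_i$, the windows up to $n_{i-1}$ contribute $O(1/i)$ to $Z_{n,0}$, whatever their values. We may therefore replace them by i.i.d. windows when computing the limit. Let $\mathsf E_0$ now denote expectation when all observations up to time $n$ are i.i.d. Since $m_n\to0$,
$$\mathbb Ee^{i\theta Z_{n,0}}=\mathsf E_0\big[(1-c_*G_n(F))e^{i\theta Z_{n,0}}\big]+o(1).$$

Under i.i.d. sampling, $(F,Z_{n,0})$ is a sum of independent centred vectors of size $O(1/\varsigma)$. By (17), its variances are $1$ and $\Sigma_{00}+o(1)$, and its covariance is $wf_0h^d/(\varsigma\varsigma_*)\asymp1$. Pass to a further subsequence on which this covariance tends to some $\rho_*>0$. Lindeberg's theorem gives
$$\mathsf E_0e^{ikF+i\theta Z_{n,0}}\to\exp(-k^2/2-k\rho_*\theta-\Sigma_{00}\theta^2/2).$$
It follows that
$$\mathbb Ee^{i\theta Z_{n,0}}\to e^{-\Sigma_{00}\theta^2/2}\Big[1-c_*\sum_{|k|\le L}a_ke^{-k\rho_*\theta}\Big].$$
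The sum equals $(1-\cosh\rho_*\theta)^L$, so this limit is (4). By Lévy's continuity theorem it is a characteristic function. It has a real zero, so the limit law is not Gaussian. $\square$

This also completes the proofs of Theorems 3.1 and 3.2.

### 5.5 Proof of Corollary 3.1

Let $\nu|\mathbf i|<1$. Then
$$\frac1\ell\sum_{t\le n}\sum_jK_t(X_{tj})\Big(\frac{X_{tj}-x}{h}\Big)^{\mathbf i}\ \xrightarrow{\ \mathbb P\ }\ \frac{f(x)\mu_{\mathbf i}}{1-\nu|\mathbf i|}. \tag{20}$$
Indeed, the windows outside $\mathcal T$ contribute at most $C\eta^{1-\nu|\mathbf i|}+o(1)$ in $L^1$. On $\mathcal T$, the fluctuation is $O_{\mathbb P}(1/\varsigma)$ by Lemma 5.2 with $\chi\equiv1$, and the mean is given by (6). Letting $\eta\to0$ proves (20). In particular, $\widehat B_n:=H_n^{-1}S_nH_n^{-1}\to f(x)B$ in probability.

When $S_n$ is invertible,
$$H_n(\widehat\beta_n-\beta)=\widehat B_n^{-1}(\varsigma^{-1}Z_n+\mathbf b_n),$$
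where
$$\mathbf b_n=\frac1\ell\sum_{t\le n}\sum_jK_t(X_{tj})\,\mathbf p\Big(\frac{X_{tj}-x}{h}\Big)\big[r(X_{tj})-\mathbf p(X_{tj}-x)^{\mathsf T}\beta\big].$$
Any fixed number of initial windows contributes $O(\ell^{-\varrho})$ to $\varsigma\mathbf b_n$ in $L^1$. We may therefore use Taylor's formula on all kernel supports.

If $\nu=1/(d+2p+2)$, then $(2p+1)\nu<1$ and $\varsigma h^{p+1}$ is bounded. The terms of degree $p+1$ are covered by (20), and the Taylor remainder is $o(h^{p+1})$ in $L^1$ by (6). Thus $\mathbf b_n=h^{p+1}f(x)\mathbf a+o_{\mathbb P}(1/\varsigma)$.

If $\nu>1/(d+2p+2)$, then for $|\mathbf i|\le p$,
$$\varsigma\,\mathbb E|\mathbf b_{n,\mathbf i}|\le\frac{C\varsigma}{\ell h^{|\mathbf i|}}\sum_{t\le n}N_t\ell_t^{-\nu(|\mathbf i|+p+1)}\le C(\varsigma h^{p+1}+\ell^{-\varrho})\log\ell\to0 .$$
In both cases, (5) follows from (3) and Slutsky's lemma.

For necessity, the streams of Theorem 3.3 have $r\equiv0$, so $Z_n=\varsigma\widehat B_nH_n\widehat\beta_n$. They also satisfy (20). In case (a) this holds because the regressors are independent. Case (b) is needed only when (W1) or the growth bound of Theorem 3.2 holds, and then $\Delta_n\to0$. Hence (5) would imply (3), which fails for these streams.

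Finally, we justify the consistency used in Sect. 4.1. In $\widehat m_{n,k}$, replace $Y_{tj}$ by $r(x)+\chi_b(\varepsilon_{tj})$. By (A4), the $L^1$ error vanishes when $n\to\infty$ and then $b\to\infty$. The argument for (20) applies to the resulting bounded Lipschitz function of $\varepsilon_{tj}$ and shows that the average concentrates around its mean. Therefore $\widehat m_{n,k}\to f(x)\mathbb E(Y^k\mid X=x)$ in probability for $k=0,1,2$. $\square$
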